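# Antichains of Spheres and the Number of Stable Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ weighted points in $\mathbb R^d$ are to be split in two so as to minimize the sum of squared intracluster distances. The strictly locally optimal clusters are cut out by spheres, and they form an antichain. There are $O(n^{d+1})$ sphere partitions in all, and Schulman asked whether an antichain of them must have size $o(n^{d+1})$. We prove that it must, for every fixed $d$. The proof gives no explicit rate.

For fixed $d\ge3$ the saving is less than any power of $n$: we construct weighted point sets with $n^{d+1}e^{-O(\sqrt{\log n})}$ partitions in which every move of a single point increases the cost. In the plane we construct antichains of $n^{5/2-o(1)}$ discs. For halfspaces in fixed dimension $D\ge2$, we show that the largest antichain has size $o(n^D)$ and at least $n^De^{-O((\log n)^{1/D})}$.

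The upper bound has three parts: (a) An ergodic description of a large hyperplane arrangement near a typical vertex. (b) A rigidity lemma, which turns this combinatorial description into a geometric one. (c) A volume argument, which finds two comparable cells.

## Contents:

1. Introduction
2. Limit process
3. The case of halfspaces
4. The cases of spheres and stable partitions
5. Discussion
6. Appendix: proof of the rigidity lemma

# 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$ with positive weights $w$. The cost of a cluster $S\subseteq P$ is
$$\phi(S)=\sum_{\{u,v\}\subseteq S}w_uw_v\|u-v\|^2,$$
and the cost of a partition $(S,\bar S)$ is $\phi(S)+\phi(\bar S)$. A partition is *$j$-stable* if it cannot be improved by moving at most $j$ points. It is *strictly 1-stable* if every move of one point increases the cost.

Sharpening a result of Boros and Hammer [6], Schulman [13] showed that the clusters of a 2-stable partition are separated by a sphere. This gave him an exact algorithm that examines all $O(n^{d+1})$ sphere partitions. He also showed that the stable clusters contain no chain of three sets, and asked whether this could shorten the search. The first obstacle, left open in [13, §3.4], is combinatorial. Let $a_d(n)$ be the largest possible number of pairwise incomparable sets cut from $n$ points in $\mathbb R^d$ by balls. Is $a_d(n)=o(n^{d+1})$?

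We prove that it is, for every fixed $d$. It follows that there are only $o(n^{d+1})$ partitions that are 2-stable or strictly 1-stable (theorem 11).

We also show that little more can be had from the antichain property. For fixed $d\ge3$,
$$a_d(n)\ge n^{d+1}\exp\big(-O((\log n)^{1/\lfloor (d+1)/2\rfloor})\big)$$
(theorem 12). Antichains of size $n^{d+1-o(1)}$ occur in the clustering problem itself. For $d\ge3$, suitable weighted point sets have $n^{d+1}e^{-O(\sqrt{\log n})}$ strictly 1-stable partitions (theorem 16). This determines the exponent of the maximum number of strict local optima. The construction uses widely varying weights, and we make no such claim for unit weights or for 2-stable partitions.

In the plane, only $O(n^2)$ sets of any one cardinality are cut out by discs [10]. Nevertheless $a_2(n)\ge n^{5/2-o(1)}$ (theorem 17).

These results are derived from bounds for halfspaces (theorems 8 and 10). The upper bound rests on the following fact. If position is measured by counting hyperplanes, then a large arrangement, seen from a typical vertex, resembles a union of densely spaced parallel families. We establish this first.

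# 2 Limit process

Fix $D\ge2$, and let $|\cdot|$ denote the maximum norm on vectors.

**Definition 1** *An* arrangement *is a finite set $H$ of affine functions on $\mathbb R^D$, all strictly increasing along some common vector $e$. A member of $H$ also stands for the hyperplane on which it vanishes. A* flat *is an intersection of these hyperplanes. We put*
$$A(y)=\{h\in H:h(y)\ge0\},\qquad \Delta(y,y')=|A(y)\,\triangle\,A(y')|.$$

In this section arrangements are in general position: any $D$ gradients are independent, and no $D+1$ hyperplanes share a point. Distance means the pseudometric $\Delta$. Observe that
$$\Delta(p,y)\le\sum_i\Delta(p,y_i)\quad\text{if }y\in\operatorname{conv}\{y_i\}.\tag{1}$$

Take a sequence of arrangements whose sizes tend to infinity, and form its ultraproduct (see [8] for this method). The result is an arrangement $H$, of infinite size $n$, in $K^D$, where $K$ is an ultrapower of $\mathbb R$. Ultraproducts of sets and maps are called *internal*, and first-order statements about them transfer from the finite arrangements. An element of $K$ is *finite* if its absolute value is bounded by a real number.

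A *flag* is an ordered tuple $\omega=(h_1,\dots,h_D)$ of distinct hyperplanes. Normalized counting induces a probability measure on the flags, the Loeb measure.

We need a packing bound in the manner of Chazelle and Welzl [7]:

(P) *If $y$ lies in a $k$-dimensional flat and $t\ge1$ is a finite integer, then that flat contains at least $t^k/k!$ vertices within distance $O(t)$ of $y$.*

To see this, follow a generic line in the flat from $y$, in a direction in which it meets at least $t$ hyperplanes. Recurse in each of the first $t$ of them. A vertex is reached at most $k!$ times.

## 2.1 Coordinates

A *block* is a product $B=H_1\times\dots\times H_D$ of disjoint internal subsets of $H$ that has positive measure, and on which $\det(\nabla h_1,\dots,\nabla h_D)$ has constant sign.

Countably many blocks cover almost all flags. Indeed, after normalization the gradients are points in general position in $\mathbb R^{D-1}$. The same-type lemma [4] says that any $D$ disjoint sets of such points have subsets, each a fraction at least $c_D>0$ of its set, whose transversals all have one orientation. Split $H$ into many equal parts, and apply the lemma to each product of distinct parts. What is left of such a product is a union of boundedly many products, so we may repeat. The uncovered measure can thus be made arbitrarily small. We fix a countable cover.

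Let $\omega\in B$ be a flag with vertex $p$, and let $1\le m\le D$. The *$m$-flat* of $\omega$ is $\Pi=\{h_{m+1}=\dots=h_D=0\}$. Its *coordinates* are
$$F(y)=\big(|A(y)\cap H_i|-|A(p)\cap H_i|\big)_{i\le m},\qquad y\in\Pi.$$
The next lemma is a relative of the slicing theorem of [3].

**Lemma 2** *For almost every $\omega\in B$ there is an internal continuous map $G$ into $\Pi$, defined at all finite $t\in K^m$, with $|F(G(t))-t|\le D$. Every $y\in\Pi$ with $F(y)$ finite is $G(t)$ for some finite $t$.*

*For $z\in\mathbb Z^m$ we have $F(G(z))=z$, and $G(z)$ is the vertex of a flag $\omega+z\in B$ with the same $m$-flat. The maps $\omega\mapsto\omega+z$ form a measure-preserving action of $\mathbb Z^m$ on $B$.*

**Proof:** Work in a finite arrangement, with the uncentered counts $|A(y)\cap H_i|$. Let $g_{i,k}(y)$ be the $k$-th largest of the values $h(y)$, $h\in H_i$, and interpolate linearly in $k$. For $t\in\prod_{i\le m}[1,|H_i|]$ define $g_t=(g_{i,t_i})_{i\le m}:\Pi\to\mathbb R^m$.

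We have $g_{i,t_i}(y')-g_{i,t_i}(y)=a_i\cdot(y'-y)$ for some $a_i$ in the convex hull of the gradients of $H_i$. By multilinearity, $\det(a_1,\dots,a_m,\nabla h_{m+1},\dots,\nabla h_D)\ne0$. By compactness there is a $c>0$ with $|g_t(y')-g_t(y)|\ge c|y'-y|$. Thus $g_t$ is injective and proper, and so is onto by invariance of domain. Its unique zero $G(t)$ depends continuously on $t$.

At most $D$ hyperplanes pass through $G(t)$, so the counts there are within $D$ of $t$. For integer $t$, the point $G(t)$ lies on a member of each $H_i$. It is therefore a vertex, and its counts are exactly $t$. This is a bijection between integer vectors and the flags of $B$ with $m$-flat $\Pi$. If the $i$-th count of $y$ is $k$, with $1\le k<|H_i|$, then $g_{i,k}(y)\ge0>g_{i,k+1}(y)$. Hence $y$ is in the image when this holds for every $i$.

Cyclic shifts of the integer vectors permute $B$. Almost every flag has counts infinitely far from both $1$ and $|H_i|$. Centering at that flag gives the lemma. □

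We use the pointwise ergodic theorem for $\mathbb Z^m$ [9, ch. 6]. If $f$ is integrable on $B$, then for almost every $\omega$ and every axis-parallel box $Q\subset\mathbb R^m$,
$$T^{-m}\sum_{z\in TQ\cap\mathbb Z^m}f(\omega+z)\longrightarrow\operatorname{vol}(Q)\,\bar f(\omega)\qquad(T\to\infty).\tag{2}$$
Here $\bar f$ is the conditional expectation of $f$ given the invariant sets. If $f$ is the indicator of a set $E$, then $\bar f>0$ almost everywhere on $E$. We refer to this case as *recurrence*.

In what follows, $o(s)$ denotes a quantity bounded by $\varepsilon s+r(\varepsilon)$ for every real $\varepsilon>0$. The function $r$ and the constants $C$ are real-valued and may depend on the flag.

**Lemma 3** *For almost every $\omega\in B$, and all $z\in\mathbb Z^m$ and real $t\ge0$, at most $Ct+o(|z|)$ hyperplanes meet $\{y\in\Pi:|F(y)-z|\le t\}$. Consequently, for $y,y'\in\Pi$ with finite coordinates,*
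$$|F(y)-F(y')|\le\Delta(y,y')\le C|F(y)-F(y')|+o(|F(y)|).\tag{3}$$

**Proof:** Let $V(\omega)$ be the number of vertices $y\in\Pi$ with $F(y)=0$. Its sum over the flags of $B$ with $m$-flat $\Pi$ is at most $n^m$. Hence $V$ is finite almost everywhere, and integrable.

Let $t\ge1$. Consider a hyperplane that meets the given set and does not contain $\Pi$. By (P), it contains at least a constant times $t^{m-1}$ vertices of $\Pi$ with coordinates within $O(t)$ of $z$. A vertex lies on $D$ hyperplanes. So the number of such hyperplanes is at most
$$O(t^{1-m})\sum_{|z'-z|\le O(t)}V(\omega+z').\tag{4}$$
Apply (2) to finitely many boxes. It shows that (4) is at most $Ct$ once $t\ge\varepsilon|z|+r(\varepsilon)$, with $C$ independent of $\varepsilon$. This proves the first claim.

The left inequality in (3) is immediate. For the right one, write $y=G(t)$ and $y'=G(t')$. Every member of $A(y)\triangle A(y')$ meets the path $G([t,t'])$, and the first claim applies. □

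The following is a shape theorem of the kind in [5].

**Lemma 4** *Let $H'\subseteq H$ be internal. For almost every $\omega\in B$ there is a linear functional $L$ on $\mathbb R^m$ such that*
$$|A(y)\cap H'|-|A(p)\cap H'|=LF(y)+o(|F(y)|)$$
*for all $y\in\Pi$ with finite coordinates.*

**Proof:** Call the left side $N(y)$. Let $f_i(\omega)$ be its value at $G(z)$, where $z$ is the $i$-th unit vector. Then $|f_i|$ is bounded by (4) with $z=0$ and $t=D+1$, so $f_i$ is integrable.

Consider the functions $\xi\mapsto N(G(\lfloor T\xi\rfloor))/T$. By (3), every sequence $T\to\infty$ has a subsequence along which they converge locally uniformly to a Lipschitz function $\psi$, with $\psi(0)=0$. The sum in (2) telescopes for $f_i$, and gives $\int_Q\partial_i\psi=\operatorname{vol}(Q)\bar f_i$ for every box $Q$. Thus every limit is the same linear function $L$. Finally, (3) lets us pass from the points $G(z)$ to all $y$. □

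## 2.2 Asymptotic normals

Let $\Omega$ be the set of points of $K^D$ at finite distance from the vertex $p$ of $\omega$. It is convex by (1). Lemma 3 with $m=D$ shows, for almost every $\omega$, that each ball of finite radius in $\Omega$ meets finitely many hyperplanes.

If a property holds for almost every flag, then for almost every $\omega$ it holds for *all* flags with vertex in $\Omega$. Indeed, let $E$ be internal. At most $M|E|$ flags both lie within distance $r$ of $E$ and have at most $M$ flags within distance $2r$. Null sets are contained in internal sets of arbitrarily small measure, and we may take the union over finite $r$ and $M$.

We shall use only countably many almost-everywhere statements. They include lemma 4 for the parts of all our blocks, and recurrence for the sets named below. Call $\omega$ *typical* if they hold for all flags with vertex in $\Omega$. From now on $F:\Omega\to\mathbb Z^D$ denotes the coordinates of $\omega$ with $m=D$.

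**Proposition 5** *Let $\omega$ be typical. To each $h$ meeting $\Omega$ one can assign a nonzero linear functional $\nu_h$ on $\mathbb R^D$ so that the following hold.*

*(a) For every $\varepsilon>0$ there is an $r$ such that $h(y)$ has the sign of $\nu_hF(y)$ whenever $y\in\Omega$ and $|\nu_hF(y)|>\varepsilon|F(y)|+r$.*

*(b) If a flat $\Pi$ meets $\Omega$, the functionals of the hyperplanes containing it are independent. For any sequence $T_k\to\infty$, their common kernel is the set of limits of $F(y_k)/T_k$ with $y_k\in\Pi\cap\Omega$.*

*(c) Given $h$, a real $c$ and $\varepsilon>0$, for all large real $T$ there is an $h'\in H$ such that $h'(y)$ has the sign of $\nu_hF(y)-cT$ whenever $|F(y)|\le T/\varepsilon$ and $|\nu_hF(y)-cT|>\varepsilon T$.*

**Proof:** Let $\Pi$ be a flat of dimension $m\ge1$ meeting $\Omega$. By (P), it is the $m$-flat of a flag with vertex in $\Omega$. Let $F'$ be its coordinates. Lemma 4 gives a linear map $L$ with
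$$F=LF'+o(|F'|)\quad\text{on }\Pi\cap\Omega,\tag{5}$$
and $L$ is injective by (3). So the limits in (b) form the $m$-dimensional space $U(\Pi)=L\mathbb R^m$. If $\Pi\subseteq\Pi'$ then $U(\Pi)\subseteq U(\Pi')$.

We claim that $U(\ell)\not\subseteq U(h_1)$, where $\ell$ is the 1-flat of a flag and $h_1$ is its first hyperplane. Let $E$ be the set of flags for which every $y\in\ell$ at finite distance $s$ from the vertex is within distance $o(s)$ of $h_1$. By (3), it suffices to show that $E$ is null, and to include this among the conditions for being typical.

Suppose that $E$ has positive measure in some block. We can then choose numbers $r_k$ and a subset $E^*$ of positive measure on which the bound $s/k+r_k$ holds for every $k$. Apply recurrence with $m=1$. For almost every $\tau\in E^*$ there is a $c>0$ such that, for large $T$, at least $cT$ of the flags $\tau+z$, $0\le z\le T$, lie in $E^*$. These flags share a line and have distinct first hyperplanes. Each of those hyperplanes passes within $CT/k+O(r_k+1)$ of the vertex of $\tau$. For large fixed $k$ and $T\to\infty$, this contradicts lemma 3.

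Choose $\nu_h$ with kernel $U(h)$. By the claim, at a vertex each functional is nonzero on the direction of the opposite line, while the others vanish there. So the functionals are independent. Comparing dimensions gives (b).

For (a), note that $h$ has no zero where $|\nu_hF|>\varepsilon|F|+r$, if $r$ is large. The two sets $\{t:\pm\nu_ht>\varepsilon|t|+r'\}$ are convex. Hence, for large $r'$, the function $h\circ G$ has constant sign on the finite points of each. Take a flag with $h_1=h$. For small $\varepsilon$, the two ends of its line $\ell$ enter the two regions. They lie on opposite sides of $h$, since the coordinate of $\ell$ is monotone along $\ell$. So the two signs differ, and we orient $\nu_h$ to match.

For (c), equation (5) allows us to use the coordinates of a flag $\tau$ with $h_1=h$. Replace $\nu_h$ in (a) by a nearby rational functional, and fix a very small rational tolerance and an integer $r$. The resulting statement is one of countably many measurable properties of a flag. Choose $\xi$ with $\nu_h\xi=c$. By recurrence, for all large $T$ the property holds for some $\tau+z$ with $z/T$ as close to $\xi$ as desired. The first hyperplane of that flag serves as $h'$. □

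# 3 The case of halfspaces

## 3.1 Preliminaries and related literature

Let $g_D(n)$ be the largest size of an antichain of sets $A(y)$, with $y$ on no hyperplane, over arrangements of $n$ hyperplanes in $\mathbb R^D$. By duality, this is the largest antichain cut from $n$ points by lower halfspaces. Allowing all halfspaces at most doubles it.

Pinchasi and Rote [12] attribute the planar question to Morris and Efrat. They showed that $g_2(n)$ has the same order as the greatest length of a monotone path in an arrangement of $n$ lines. For that length, Matoušek [11] proved a lower bound of order $n^{5/3}$. Balogh, Regev, Smyth, Steiger and Szegedy [2] improved it to $n^2e^{-O(\sqrt{\log n})}$. Zanotti [14] carried the latter construction to piecewise affine functions in higher dimensions, with the same loss $e^{-O(\sqrt{\log n})}$. The upper bounds in these papers have the order of the whole arrangement.

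We need one more tool, which is proved in the appendix. It resembles versions of the fundamental theorem of affine geometry that use only some directions [1]. Here, however, the map need not be injective and the field need not be Archimedean.

**Lemma 6 (Rigidity)** *Let $K$ be an ordered field containing $\mathbb R$. Let $m\ge2$, let $\Omega\subseteq K^m$ be convex, and let $f:\Omega\to\mathbb R^m$ be onto. Let $N$ be a spanning set of nonzero linear functionals on $\mathbb R^m$ such that:*

*(R1) For each $\nu\in N$ and $c\in\mathbb R$, some affine function $h_{\nu,c}$ on $K^m$ has the sign of $\nu f(y)-c$ at every $y\in\Omega$ where the latter is nonzero.*

*(R2) If $u\ne0$ is in the kernel of some member of $N$, then infinitely many pairwise nonproportional members of $N$ are nonzero at $u$.*

*Then $f$ preserves convex combinations with real coefficients.*

## 3.2 Upper bound

Fix a typical flag, and define the cone
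$$\Gamma=\{u\in\mathbb R^D:\nu_hu\ge0\text{ for all }h\text{ meeting }\Omega\}.$$

**Lemma 7** *Suppose that $y_k,y'_k\in\Omega$, that $\Delta(p,y_k)$ is bounded, that $\Delta(y_k,y'_k)\to\infty$, and that $A(y_k)\subseteq A(y'_k)$. Then every limit point $u$ of $F(y'_k)/|F(y'_k)|$ lies in $\Gamma$. With the inclusions reversed, $u\in-\Gamma$. Moreover $\Gamma\ne\{0\}$.*

**Proof:** Suppose $\nu_hu<0$. Apply proposition 5(c) with $c=\nu_hu/2$ and $T=|F(y'_k)|$. For suitable large $k$ we obtain a hyperplane that is positive at $y_k$ and negative at $y'_k$, a contradiction. The reversed case is symmetric. For the last claim, take $y_k=p$ and points $y'_k$ on the ray from $p$ in the direction $e$ of definition 1. That ray crosses infinitely many hyperplanes. □

**Theorem 8** *For every fixed $D\ge2$, $g_D(n)=o(n^D)$.*

**Proof:** Otherwise there are a $\delta>0$ and arbitrarily large arrangements with antichains of size at least $\delta n^D$. Perturb them into general position and pass to the ultraproduct, with antichain $\mathcal S$. Every cell has a vertex, and a vertex touches $2^D$ cells. Hence some typical flag has its vertex on a cell belonging to $\mathcal S$. Fix this flag and a point $x$ inside that cell, so that $x\in\Omega$ and $A(x)\in\mathcal S$.

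*Choice of a flat.* Choose $u_0\in\Gamma\setminus\{0\}$ to maximize the dimension of the span of those $\nu_h$ that vanish at $u_0$. Let $H_0$ be the set of the corresponding hyperplanes.

Consider the points of $\Omega$ that lie weakly on the same side as $x$ of every member of $H_0$. Choose one lying on as many members of $H_0$ as possible. Let $\Pi$ be the intersection of those members, or $K^D$ if there are none. No other member of $H_0$ meets $\Pi\cap\Omega$. Otherwise we could walk toward it within $\Pi$, and stop at the first new member that we met.

Let $U=U(\Pi)$ and $m=\dim\Pi$. Then $u_0\in U$, so $m\ge1$. For $h\in H_0$ the functional $\nu_h$ vanishes on $U$, since otherwise $h$ would take both signs on $\Pi\cap\Omega$. The maximality of $u_0$ now gives
$$\nu_hu>0\quad\text{for all }u\in(\Gamma\cap U)\setminus\{0\}\text{ and all }h\notin H_0\text{ meeting }\Omega.\tag{6}$$

Choose a flag $\tau$ with $m$-flat $\Pi$ and vertex $q\in\Omega$, and let $F'$ be its coordinates on $\Pi$. Let $J$ be the set of hyperplanes that contain $\Pi$ and are negative at $x$. For every $y\in\Pi\cap\Omega$, the set $A(y)\setminus J$ agrees with $A(x)$ on $H_0$.

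If $m\ge2$, fix a rational $\lambda\in(0,1/2)$ with $2^m\lambda^{m-1}>1$. We show that $\tau$ has the following two properties, for some finite integers $r$ and $T$. If $m=1$, omit (i) and take $r=0$.

(i) If $s\ge0$ is a finite integer, $y\in\Pi$ and $|F'(y)|\le2^s$, then $\Delta(q,\,q+\lambda^s(y-q))\le r$.

(ii) Let $y,y'\in\Pi$, with $\Delta(q,y)\le r$ and with $\Delta(y,y')$ finite and at least $T$. If $A(y)\subseteq A(y')$, then $A(y')\setminus J$ properly contains a member of $\mathcal S$. If $A(y')\subseteq A(y)$, then $A(y')\setminus J$ is properly contained in a member of $\mathcal S$.

*Proof of (i).* Let $N$ consist of the restrictions to $U$ of the $\nu_h$ with $h\notin H_0$. It spans, by proposition 5(b) at $q$. Thus $\Gamma\cap U$ is a nonzero closed pointed cone. Let $v$ span one of its extreme rays.

Suppose that $u\ne0$ is in the kernel of a member of $N$. By (6), $u$ is not parallel to $v$. If only finitely many members of $N$, up to scaling, were nonzero at $u$, then (6) would give $v\pm\varepsilon u\in\Gamma\cap U$ for small $\varepsilon$. This contradicts extremality, so (R2) holds.

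We claim that
$$|F'(q+\lambda(y-q))|\le|F'(y)|/2\tag{7}$$
for all $y\in\Pi\cap\Omega$ with $|F'(y)|$ large enough. Suppose that $y_k$ are counterexamples, with $T_k=|F'(y_k)|\to\infty$.

Take a further ultrapower of $K$, indexed by $k$. The sequences $(z_k)$ in $\Pi\cap\Omega$ with $F(z_k)/T_k$ bounded define a convex set over this field, by (1) and (3). The ultralimit $f((z_k))=\lim F(z_k)/T_k$ maps this set onto $U$, by proposition 5(b). Proposition 5(c), with $\varepsilon$ tending slowly to zero, gives (R1).

By lemma 6, the value of $f$ at $(q+\lambda(y_k-q))$ is $\lambda f((y_k))$. By (5), the ultralimit of $|F'(q+\lambda(y_k-q))|/T_k$ is therefore $\lambda<1/2$. This contradiction proves (7).

Now start from $|F'(y)|\le2^s$. At most $s$ applications of (7) bring the point within a fixed distance $r$ of $q$. Further contraction toward $q$ cannot increase that distance.

*Proof of (ii).* Suppose that the first assertion fails for pairs $y_k,y'_k$ with $\Delta(y_k,y'_k)\to\infty$. By lemma 7, along a subsequence the direction of $F(y'_k)$ converges to a nonzero vector of $\Gamma\cap U$.

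The members of $A(x)$ missing from $A(y_k)\setminus J$ lie in one finite set of hyperplanes, all meeting $\Omega$ and none in $H_0$. By (6) and proposition 5(a), they are all eventually positive at $y'_k$. Hence $A(x)\subseteq A(y'_k)\setminus J$, and the inclusion is proper for large $k$. This is a contradiction. The second assertion is symmetric.

*The volume argument.* Record $J$ by its positions in the flag. Then (i) and (ii) together form one of countably many measurable properties of flags. By recurrence there is a $c>0$ such that, for large $s$, they hold for $\tau+z$ for at least $c2^{sm}$ vectors $z\in[0,2^s]^m$. Let $q_z$ be the vertices of these flags, and let $W$ be their convex hull.

Finitely many hyperplanes meet $W$. Those that do not contain $\Pi$ lie outside $H_0$, and so have $\nu_hu_0>0$. By proposition 5 there are points $y_+,y_-\in\Pi\cap\Omega$ at which they are all positive and all negative, respectively. Thus, within $W$, the set $A(y)$ can only grow as $y$ moves in the direction $w=y_+-y_-$.

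Suppose $m\ge2$. By Carathéodory's theorem, (1) and (3), there is an integer $b$, independent of $s$, with $|F'(y)-z|\le2^{s+b}$ for all $y\in W$ and all our $z$. By (i), the homothetic copy
$$W_z=q_z+\lambda^{s+b}(W-q_z)\subseteq W$$
lies within distance $r$ of $q_z$.

Project along $w$. The image of $W$ has dimension at most $m-1$, so the image of each $W_z$ occupies a fraction at least $\lambda^{(s+b)(m-1)}$ of its volume. These fractions sum to at least $c2^{sm}\lambda^{(s+b)(m-1)}$, which tends to infinity with $s$. Hence some line parallel to $w$ meets as many of the $W_z$ as we please. If $m=1$, this is trivially true with $W_z=\{q_z\}$.

We may therefore choose $y\in W_z$ and $y'\in W_{z'}$ on such a line, with $|z-z'|\ge2T+2r+D$ and $A(y)\subseteq A(y')$. Then $\Delta(y,y')\ge2T+D$. Along the segment, $A$ grows by at most $D$ elements at a time. So some point $y''$ of the segment is at distance at least $T$ from both ends.

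By (ii) at $\tau+z$, the set $A(y'')\setminus J$ properly contains a member of $\mathcal S$. By (ii) at $\tau+z'$, it is properly contained in one. So $\mathcal S$ is not an antichain. □

## 3.3 Lower bound

We follow the idea of [2]: lattices are nested at widely separated scales, so that one hyperplane serves many copies of the finer structure. The gain in higher dimensions comes from Diophantine approximation.

**Lemma 9** *There is a unit vector $e\in\mathbb R^D$ with the following property. For every $\alpha\ge1$ there are $\nu_1,\dots,\nu_D\in\mathbb Z^D$, of length $O(\alpha^{1/(D-1)})$ and with $\nu_i\cdot e>0$, such that every nonzero $w\in\mathbb Z^D$ with $|w|\le\alpha$ has $\nu_i\cdot w<0$ for some $i$.*

**Proof:** Let $e$ be parallel to $(1,\theta,\dots,\theta^{D-1})$, where $\theta=2^{1/D}$. A nonzero algebraic integer has norm at least 1 in absolute value. Hence $|\nu\cdot e|\ge c|\nu|^{1-D}$ for nonzero $\nu\in\mathbb Z^D$.

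For $R\ge1$, let $\Lambda$ be the linear map that stretches $e$ by $R^{D-1}$ and shrinks $e^\perp$ by $R$. The lattice $\Lambda\mathbb Z^D$ has covolume 1. By the preceding inequality, its shortest vector is bounded below independently of $R$. By Minkowski's second theorem, its covering radius is bounded above independently of $R$.

Fix a large regular $(D-1)$-simplex orthogonal to $e$, centered at a large positive multiple of $e$. Choose lattice points $\Lambda\nu_i$ nearest to its vertices. They are independent, they have positive inner product with $e$, and $e=\sum\mu_i\Lambda\nu_i$ with all $\mu_i\ge c'>0$. Thus $|\nu_i|=O(R)$ and $R^{1-D}e=\sum\mu_i\nu_i$.

Suppose that $w\neq0$ and that all the integers $\nu_i\cdot w$ are nonnegative. One of them is then at least 1, so $e\cdot w\ge c'R^{D-1}$. Take $R$ to be a large constant times $\alpha^{1/(D-1)}$. □

**Theorem 10** *For every fixed $D\ge2$, $g_D(n)\ge n^D\exp(-O((\log n)^{1/D}))$.*

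**Proof:** For $1\le j\le L$ let $\alpha_j=2^{\beta_j}$ and $B_j=\{0,\dots,\alpha_j-1\}^D$. Let $N_j$ be the set of vectors given by lemma 9 for $\alpha_j$. Choose scales $M_1,\dots,M_L$, each sufficiently large in terms of the preceding ones. Put
$$X=\Big\{\sum_jM_jx_j:x_j\in B_j\Big\}.$$
For each $\nu\in N_j$ and each tuple $c=(c_L,\dots,c_j)$ with $c_i\in\nu\cdot B_i$, include the affine function
$$\nu\cdot x-\sum_{i\ge j}M_ic_i+M_j/2.$$
At $x\in X$ it is positive if $(\nu\cdot x_L,\dots,\nu\cdot x_j)\ge c$ lexicographically, and negative otherwise.

Let $x\ne x'$ be points of $X$, and let $j$ be the highest position at which their digits differ. Some $\nu\in N_j$ has $\nu\cdot x_j>\nu\cdot x'_j$. The function with $c_i=\nu\cdot x_i$ is positive at $x$ and negative at $x'$. So $X$ gives an antichain of size $2^{D\beta}$, where $\beta=\sum\beta_j$.

Put $k_j=L-j+1$. For $\nu\in N_j$, the set $\nu\cdot B_i$ has $O(\alpha_j^{1/(D-1)}\alpha_i)$ elements. So the binary logarithm of the number of functions with normal $\nu$ at level $j$ is at most
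$$O(L)+\frac{k_j\beta_j}{D-1}+\sum_{i\ge j}\beta_i.\tag{8}$$
Define
$$b_0=L,\qquad\beta_j=\lceil(D-1)b_{j-1}/k_j\rceil,\qquad b_j=b_{j-1}+\beta_j.$$
The middle term of (8) is then at most $2L+\sum_{i<j}\beta_i$. Hence there are at most $2^{\beta+O(L)}$ functions in all. Also
$$b_L\ge L\prod_{k=1}^L\Big(1+\frac{D-1}{k}\Big)\ge\frac{L^D}{(D-1)!}.$$

The bound on the number of functions survives if we stop the sequence early and lower its last term. So $\beta$ may be any positive integer up to $b_L-L$. Take $L=O((\log n)^{1/D})$ with $b_L-L\ge\log_2n$, and then $\beta=\log_2n-O(L)$. □

# 4 The cases of spheres and stable partitions

## 4.1 Antichains of balls

**Theorem 11** *For every fixed $d\ge1$, $a_d(n)=o(n^{d+1})$. Uniformly over sets of $n$ weighted points in $\mathbb R^d$, the number of 2-partitions that are strictly 1-stable or 2-stable is $o(n^{d+1})$.*

**Proof:** A ball has the form $\{u:c\cdot u+t-\|u\|^2>0\}$. Each point $u$ thus defines an affine function of $(c,t)\in\mathbb R^{d+1}$ that increases with $t$. So $a_d(n)\le g_{d+1}(n)$, and theorem 8 applies.

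Put
$$q_S(u)=\sum_{v\in S}w_v\|u-v\|^2-\sum_{v\in\bar S}w_v\|u-v\|^2.$$
A partition is strictly 1-stable exactly when $q_S<0$ on $S$ and $q_S>0$ on $\bar S$. Its heavier cluster is then cut out by a ball, or by a halfspace, which a large ball can replace. Since $q_S$ increases with $S$, these clusters form an antichain.

By [13, proposition 9 and corollary 11], 2-stable partitions are also separated by spheres, and their clusters contain no chain of three sets. These clusters therefore form a union of two antichains. □

**Theorem 12** *If $p,q\ge2$ and $p+q=d+1$, then $a_d(2n)\ge g_p(n)g_q(n)$. Hence for fixed $d\ge3$,*
$$a_d(n)\ge n^{d+1}\exp\big(-O((\log n)^{1/\lfloor(d+1)/2\rfloor})\big).$$

**Proof:** Write the functions of an extremal arrangement in $\mathbb R^p$ as $a\cdot\xi'+\xi_p+b$. Write those of one in $\mathbb R^q$ as $a\cdot\eta'+\eta_q+b$. Use coordinates $u=(u',u'',z)$ on $\mathbb R^d=\mathbb R^{p-1}\times\mathbb R^{q-1}\times\mathbb R$.

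Represent a function of the first kind by a point $(\varepsilon a,0,z)$ with $z>0$. Represent one of the second kind by $(0,\varepsilon a,z)$ with $z<0$. In both cases choose $z$ so that $\|u\|^2=1-\varepsilon b$. To the pair $(\xi,\eta)$ associate the ball
$$1-\|u\|^2+\xi'\cdot u'+\eta'\cdot u''+\varepsilon\xi_p\frac{1+z}2+\varepsilon\eta_q\frac{1-z}2>0.$$
At a representing point, the left side is $\varepsilon$ times the value of the represented function, plus $O(\varepsilon^2)$. For small $\varepsilon$, these balls therefore cut out the product of the two antichains. Now apply theorem 10, with $p$ and $q$ as nearly equal as possible. □

## 4.2 Many stable partitions

It remains to realize a large antichain by stable clusters. One dimension is spent in giving each point an arbitrary bias toward one of the clusters.

**Definition 13** *A* threshold system *is a finite list of points $t_u$, not necessarily distinct, with weights $w_u>0$ and thresholds $b_u$. A sublist $A$ has* potential *$\Theta_A(t)=\sum_{v\in A}w_v\|t-t_v\|^2$. It is an* equilibrium *if $\Theta_A(t_u)<b_u$ for $u\in A$, and $\Theta_A(t_u)>b_u$ for $u\notin A$.*

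**Lemma 14** *If a threshold system of $n$ points in $\mathbb R^{d-1}$ has $N$ equilibria, then some set of $n+2$ weighted points in $\mathbb R^d$ has at least $N$ strictly 1-stable partitions.*

**Proof:** Put $c_u=2b_u-\sum_vw_v\|t_u-t_v\|^2$, and place $u$ at $(t_u,\varepsilon c_u)$. A slight perturbation of the thresholds makes these points distinct. Add the two points $(0,\pm1)$, each of weight $1/(4\varepsilon)$.

Let $S$ consist of an equilibrium $A$ together with $(0,1)$. The two new points contribute $-c_u$ to $q_S(u)$, so
$$q_S(u)=2(\Theta_A(t_u)-b_u)+O(\varepsilon^2).$$
Also $q_S(0,\pm1)=\mp1/\varepsilon+O(1)$. For small $\varepsilon$, all the signs are as required. □

We next put weights on a planar version of theorem 10.

**Lemma 15** *There are at most $n$ functions $h(x,y)=y+a_hx-\tau_h$, with $a_h\ne0$ and weights $w_h>0$, and a set $X$ of at least $n^2e^{-O(\sqrt{\log n})}$ points in distinct open cells, such that*
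$$\sum_{h\in A(x,y)}w_h\,(1,a_h,a_h^2)=\text{constant}+(0,\,x/2,\,-y)\qquad\text{for }(x,y)\in X.\tag{9}$$

**Proof:** Let $\gamma$ be the golden ratio. Identify $(k,l)\in\mathbb Z^2$ with the pair of conjugates $(x,y)=(k+l\gamma,\,k-l/\gamma)$. A nonzero difference of points of $B_j$ has $|xy|\ge1$ and $|y|\le2\alpha_j$, and so $|y/x|\le4\alpha_j^2$.

Put $a_k=(-\gamma^2)^k$. The functional $\gamma^{-k}(y+a_kx)$ is, up to sign, the trace of $\gamma^kx$. It therefore has integer coefficients of size $O(\gamma^k)$ on $\mathbb Z^2$. Take the least even $k$ with $a_k>8\alpha_j^2$, and let $N_j$ consist of the functionals with indices $k,k+1,k+2$.

Each of these orders $B_j$ strictly by $x$, increasing or decreasing according to the sign of its coefficient $a$. So $N_j$ can replace the set from lemma 9 in the proof of theorem 10. That proof supplies $X$ and the functions. We still have to choose the scales $M_i$ and the weights.

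Fix $\nu\in N_j$. We weight its functions so that those with index lexicographically at most $c$ have total weight $\sum_{i\ge j}\theta_{\nu,i}(c_i)$. All weights are positive provided that each $\theta_{\nu,i}$ is positive, and that its increments exceed $\sum_{j\le i'<i}\max\theta_{\nu,i'}$. The left side of (9) then splits into a sum over digits. It suffices to arrange, for each $i$ and each digit $(x,y)\in B_i$, that
$$\sum_{j\le i}\sum_{\nu\in N_j}\theta_{\nu,i}(\nu(x,y))\,(1,a_\nu,a_\nu^2)=\text{constant}+M_i\,(0,\,x/2,\,-y).\tag{10}$$

Proceed by increasing $i$. First choose the $\theta_{\nu,i}$ with $j<i$ arbitrarily, subject to the conditions above. Then take two digits that are consecutive in order of $x$, with difference $(x,y)$ and $x>0$. Equation (10) prescribes the changes in the three remaining functions by the Vandermonde system
$$\sum_{\nu\in N_i}\mu_\nu(1,a_\nu,a_\nu^2)=\frac{M_ix}2\,(0,1,\sigma)+O(1).$$
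Here $\sigma=-2y/x$, so $|\sigma|<a_k$, and the error term does not depend on $M_i$.

For the right side $(0,1,\sigma)$, the solution at the coefficient $a$ is
$$\frac{\sigma-a'-a''}{(a-a')(a-a'')},$$
where $a',a''$ are the other two coefficients. For the coefficients $a_k,\ -\gamma^2a_k,\ \gamma^4a_k$, its signs are $+,-,+$. These are also the signs of the changes in the three functionals. So for large $M_i$ all the prescribed functions $\theta_{\nu,i}$ are strictly increasing. Adding constants makes them positive. □

**Theorem 16** *For fixed $d\ge3$ there are sets of at most $n$ weighted points in $\mathbb R^d$ with at least $n^{d+1}e^{-O(\sqrt{\log n})}$ strictly 1-stable 2-partitions.*

**Proof:** We build a threshold system on the coordinate axes $e_1,\dots,e_{d-1}$ of $\mathbb R^{d-1}$. For each $h$ in lemma 15, place a point of weight $w_h$ at $a_he_1$, and a point of weight $w_ha_h^2/R$ at $(R/a_h)e_2$. For $3\le k\le d-1$, place $n$ points of weight $W$ at each of $\pm e_k$.

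Choose $(x,y)$ and $(x',y')$ in $X$, and integers $0\le i_k\le n$. Let $A$ consist of:

- the points on the first axis indexed by $A(x,y)$;
- the points on the second axis indexed by $A(x',y')$;
- for each $k\ge3$, the first $i_k$ points at $e_k$ and the first $n-i_k$ points at $-e_k$.

By (9), there is a function $\Theta_0$, independent of these choices, such that
$$\Theta_A(t)-\Theta_0(t)=-xt_1-y-x't_2-\frac{y'\|t\|^2}R-4W\sum_{k\ge3}i_kt_k.$$
The table gives the value of this expression at each point, and our choice of threshold.

| Point | $\Theta_A-\Theta_0$ | Threshold minus $\Theta_0$ |
|---|---|---|
| $a_he_1$ | $-(y+a_hx)+O(1/R)$ | $-\tau_h$ |
| $(R/a_h)e_2$ | $-(R/a_h^2)(y'+a_hx')+O(1)$ | $-(R/a_h^2)\tau_h$ |
| $j$-th at $e_k$ | $-4Wi_k+O(1)$ | $-4W(j-\frac12)$ |
| $j$-th at $-e_k$ | $4Wi_k+O(1)$ | $4W(n-j+\frac12)$ |

The implied constants do not depend on $R$ or $W$. When these are large, every choice of $A$ is an equilibrium. There are $|X|^2(n+1)^{d-3}$ choices and $O(n)$ points. Apply lemma 14, and rescale $n$ by a constant. □

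## 4.3 Discs in the plane

Pinchasi and Rote [12] proved a quadratic bound for antichains whose convex hulls are pseudo-discs. No such bound holds for the sets cut out by discs.

**Theorem 17** $a_2(n)\ge n^{5/2}e^{-O(\sqrt{\log n})}$.

**Proof:** Say that a set of test points *separates* a family of polynomials if, for every ordered pair of distinct members, some test point lies strictly below the first graph and strictly above the second.

The planar case of theorem 10 gives $m^2e^{-O(\sqrt{\log m})}$ linear polynomials $\ell(t)$, separated by $m$ test points. The two normals in $N_1$ give abscissae $t_1<t_2$, at each of which these polynomials take at most $m$ values. Put $\pi(t)=R(t-t_1)(t-t_2)$ with $R$ large, and consider the polynomials $i\pi+\ell$ for $1\le i\le m$.

For each $i$, a copy of the test points shifted by $i\pi$ separates the polynomials with that $i$. To separate different values of $i$, add the points $(t,(i+\frac12)\pi(t))$, for one $t$ between $t_1$ and $t_2$ and one $t$ outside.

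Now refine each polynomial by bundling, as in [11]. Replace it by all the polynomials $i\pi+\ell+\delta Q$. Here $Q$ has degree at most 2, and $Q(t_1)$, $Q(t_2)$ and the coefficient of $t^2$ in $Q$ are nonnegative integers with sum $m$. For small $\delta$ the earlier separations persist.

Of two distinct choices of $Q$, each exceeds the other in one of these three integers. So the following further test points suffice, where $1\le k\le m$:

- the points $(t_j,\ \ell(t_j)+\delta(k-\frac12))$, for $j=1,2$;
- the points $(t_3,\ (iR+\delta(k-\frac12))t_3^2)$, for one sufficiently large $t_3$.

We have separated $m^5e^{-O(\sqrt{\log m})}$ polynomials by $O(m^2)$ points.

Finally, subtract a large multiple of $t^2$ from all the polynomials and test ordinates. Each polynomial $f$ then has a negative leading coefficient $-\alpha$. Move each test point $(t,b)$ to $(t,\varepsilon b)$, and replace $f$ by the disc $\{(t,z):z/\varepsilon<f(t)-\alpha z^2\}$. For small $\varepsilon$ all separations persist. □

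# 5 Discussion

Theorem 11 settles the combinatorial question of [13], but it does not supply a faster search. For $d\ge3$, theorem 12 shows that the antichain property alone cannot reduce the number of candidates by a power of $n$. Theorem 16 shows that any method which lists all strict local optima of a weighted instance needs time $n^{d+1-o(1)}$ in the worst case. Neither statement is a lower bound for finding one optimal partition. We have not determined the exponent for 2-stable partitions, or for unit weights.

The proof of theorem 8 uses ultraproducts and the ergodic theorem, and gives no rate. It would be interesting to know whether the loss $\exp(O((\log n)^{1/D}))$ in theorem 10 is of the right order.

For discs in the plane, the exponent lies between $5/2$ and $3$. The product construction of theorem 12 needs four parameters, and a circle has only three. A polynomial saving in this case remains possible.

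## References

[1] S. Artstein-Avidan and B. A. Slomka. The fundamental theorems of affine and projective geometry revisited. *Commun. Contemp. Math.*, 19, 2017.

[2] J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy. Long monotone paths in line arrangements. *Discrete Comput. Geom.*, 32:167–176, 2004.

[3] I. Bárány, A. Hubard, and J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete Comput. Geom.*, 39:67–75, 2008.

[4] I. Bárány and P. Valtr. A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.*, 19:335–342, 1998.

[5] D. Boivin and Y. Derriennic. The ergodic theorem for additive cocycles of $\mathbb Z^d$ or $\mathbb R^d$. *Ergodic Theory Dynam. Systems*, 11:19–39, 1991.

[6] E. Boros and P. L. Hammer. On clustering problems with connected optima in Euclidean spaces. *Discrete Mathematics*, 75:81–88, 1989.

[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4:467–489, 1989.

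[8] G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.*, 231:1731–1772, 2012.

[9] U. Krengel. *Ergodic Theorems.* de Gruyter, 1985.

[10] D. T. Lee. On $k$-nearest neighbor Voronoi diagrams in the plane. *IEEE Trans. Comput.*, 31:478–487, 1982.

[11] J. Matoušek. Lower bounds on the length of monotone paths in arrangements. *Discrete Comput. Geom.*, 6:129–134, 1991.

[12] R. Pinchasi and G. Rote. On the maximum size of an anti-chain of linearly separable sets and convex pseudo-discs. *Israel J. Math.*, 172:337–348, 2009.

[13] L. J. Schulman. Clustering for edge-cost minimization. Electronic Colloquium on Computational Complexity, Report No. 35, 1999.

[14] L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.

# 6 Appendix: proof of the rigidity lemma

We use the notation of lemma 6. Members of $N$ may be rescaled by nonzero real numbers.

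**Boxes.** We begin with an elementary fact.

(O) *If an affine map $K^m\to K^m$ sends a set into every open orthant, then the map is bijective, and its zero lies in the convex hull of the set.*

The zero is found by eliminating one coordinate at a time with convex combinations. The image is then a linear subspace, and a proper subspace misses some orthant.

Fix a basis $\nu_1,\dots,\nu_m$ in $N$. By (O), any hyperplanes $h_{\nu_i,c_i}$, one for each $i$, meet in a single point. That point lies in $\Omega$ and satisfies $\nu_if=c_i$. For $c>0$, the hyperplanes $h_i^\pm=h_{\nu_i,\pm c}$ thus define a *box* with $2^m$ corners in $\Omega$.

(B) *If $y\in K^m$ satisfies $h_i^-(y)>0>h_i^+(y)$ for all $i$, then $y$ lies in the convex hull of the corners.*

This is (O), applied to the functions $h_i^-/h_i^-(y)-h_i^+/h_i^+(y)$. In particular, any two points of $\Omega$ lie in the hull of the corners of some box.

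Call a convex set *reflective* if it contains $2q-p$ whenever it contains $p$ and $q$.

(E) *Suppose that the line through each edge of each box meets $\Omega$ in a reflective set. Then $\Omega$ contains all affine combinations, with finite coefficients, of the corners of any one box. In particular $\Omega$ is reflective.*

Indeed, the midpoint of an edge can be moved within $\Omega$ by any finite multiple of the edge vector. By convexity, the average of the midpoints can be moved by any combination of edge vectors with finite coefficients. The resulting points include the corners and their finite affine combinations.

**Step 1.** *If $m=2$, (R1) holds, and $N$ has infinitely many directions, then $\Omega$ is reflective.*

The directions accumulate somewhere on the projective line. We may therefore choose coordinates so that $N$ contains $\nu_s(\xi)=\xi_2-s\xi_1$ for all $s$ in a set $\Sigma$ that accumulates at 0 and has members
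$$a_1<a_2<a_3<0<b_1<b_2<b_3<c_1<c_2.$$
Let $g_s$ be the linear part of $h_{\nu_s,0}$. Call $q-p$ a *step of slope $\sigma$* if $p,q\in\Omega$ and $f(q)-f(p)$ is a positive multiple of $(1,\sigma)$.

Let $s'<s<s''$ lie in $\Sigma$. We claim that $g_s$ is positive on steps of slope above $s''$, and negative on steps of slope below $s'$.

Take any hyperplanes $h',h''$ given by (R1) for $\nu_{s'},\nu_{s''}$. Far along the line $h'=0$, in either direction, $h_{\nu_s,0}$ and $h''$ have the same sign. The same holds with $h'$ and $h''$ exchanged. Hence $g_s$ is a positive combination of the linear parts of $h'$ and $h''$. Choosing $h'$ and $h''$ to separate the ends of the step proves the claim.

Put $Y=g_{a_2}$ and $X=-g_{b_2}$. Both are positive on steps with slope in $(a_3,b_1)$. Fix $\eta>0$ with $7\eta<\min(-a_3,b_1)$, and choose $s_1<\dots<s_6$ in $\Sigma\cap(-\eta,\eta)$. Up to positive factors, $g_{s_2}=Y-\alpha X$ and $g_{s_5}=Y-\beta X$, with $\alpha,\beta>0$. By the claim:

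- steps of slope $-\eta$ have $Y<\alpha X$;
- steps of slope $\eta$ have $Y>\beta X$;
- steps with slope in $(s_3,s_4)$ have $\alpha X<Y<\beta X$.

Take points $p_0,p_1,p_2,p_3$ with images $(0,0)$, $(1,-5\eta)$, $(2,2\eta)$, $(3,-3\eta)$. Both $X$ and $Y$ increase along this sequence. The step $p_3-p_0$ has slope $-\eta$, while $p_2-p_0$ and $p_3-p_1$ have slope $\eta$. Therefore
$$\begin{aligned}Y(p_3-p_0)&<\alpha X(p_3-p_0)\le\alpha\big(X(p_2-p_0)+X(p_3-p_1)\big)\\&<\frac\alpha\beta\big(Y(p_2-p_0)+Y(p_3-p_1)\big)\le\frac{2\alpha}\beta\,Y(p_3-p_0).\end{aligned}$$
Thus $\beta<2\alpha$.

Now let $\ell$ be a line given by (R1) for $\nu_{c_1}$ or $\nu_{c_2}$, and let $p,q\in\ell\cap\Omega$. Choose $o\in\Omega$ far enough back that $p-o$ and $q-o$ are both steps with slope in $(s_3,s_4)$. Take $o$ as the origin.

By the claim, far forward on $\ell\cap\Omega$ we have $X<0<Y$, and far backward we have $Y<0<X$. So $X$ and $Y$ vary in opposite senses along $\ell$, and the part of $\ell$ where both are positive lies in $\Omega$. The values of $Y/X$ at $p$ and $q$ differ by a factor less than 2. Since $X$ and $Y$ vary oppositely, the same is true of each separately. Hence both are positive at $2q-p$, and that point lies in $\Omega$. Apply (E) to the basis $\nu_{c_1},\nu_{c_2}$.

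**Step 2.** *The hypothesis of (E) holds in every dimension $m\ge2$.*

Let $u_1,\dots,u_m$ be the dual basis, and consider an edge in the $i$-th direction. By (R2), there is a $j\ne i$ for which $\nu u_j/\nu u_i$ takes infinitely many values as $\nu$ ranges over $N$. Drop the $j$-th equation from those defining the line of the edge. This gives a plane $\Pi$.

By (O), $f$ maps $\Pi\cap\Omega$ onto a real affine plane parallel to $u_i$ and $u_j$. There (R1) holds with infinitely many directions. By step 1, $\Pi\cap\Omega$ is reflective, and so is its intersection with the line.

**Step 3.** *The map $f$ is affine in the required sense.*

Given two points of $\Omega$, take a box containing them. Choose affine coordinates in which a largest simplex spanned by its corners is the standard simplex. All the corners are then finite. By (E), every finite point lies in $\Omega$. Write $\bar y$ for the standard part of a finite point $y$, that is, the real point infinitely close to it.

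Fix $\nu\in N$. The function $\nu f$ is not constant on the corners. Whenever $h_{\nu,c}$ vanishes at a finite point, scale it so that its largest linear coefficient has absolute value 1. Its standard part $\bar h_{\nu,c}$ is then a nonconstant real affine function. For $c<c'$, the inequality $\bar h_{\nu,c'}>0$ implies $\bar h_{\nu,c}\ge0$. So all these functions have the same linear part $\lambda_\nu$.

It follows that, for finite $y,y'$,
$$\nu f(y)>\nu f(y')\quad\Longrightarrow\quad\lambda_\nu\bar y\ge\lambda_\nu\bar y'.$$
Hence there is a nondecreasing, nonconstant $\psi_\nu:\mathbb R\to\mathbb R$ such that $\nu f(y)$ lies between the one-sided limits of $\psi_\nu$ at $\lambda_\nu\bar y$.

The functionals $\lambda_{\nu_1},\dots,\lambda_{\nu_m}$ are independent. Otherwise, take a real point interior to the standard simplex and move it arbitrarily far along their common kernel. The strict inequalities in (B) persist, although the hull of the corners is bounded.

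Use $x_i=\lambda_{\nu_i}\bar y$ as coordinates. For $\nu=\sum a_i\nu_i$ in $N$, write $\lambda_\nu=\sum b_ix_i$. Then
$$\psi_\nu\Big(\sum_ib_ix_i\Big)=\sum_ia_i\psi_{\nu_i}(x_i)\qquad\text{for almost every }x\in\mathbb R^m.$$
If $a_i\ne0$ then $b_i\ne0$, because $\psi_{\nu_i}$ is not constant. Given $i$, (R2) supplies a $\nu$ with $a_i\ne0$ and with $a_j\ne0$ for some $j\ne i$. Applying $\partial_i\partial_j$ in the sense of distributions gives $\psi_\nu''=0$. So $\psi_{\nu_i}$ is affine almost everywhere, and by monotonicity everywhere.

Thus on the finite points, $f(y)$ is a real affine function of $\bar y$. This proves lemma 6. □
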